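# SHARP WORST-CASE RATES OF TWO-STEP INERTIAL MANN ALGORITHMS WITH NONNEGATIVE INERTIAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much two inertial steps can accelerate Mann's iteration for nonexpansive mappings in real Hilbert spaces of dimension at least two, when the inertial parameters are nonnegative and the relaxation parameters lie in $[0,1]$. Let $b_n$ be the inertial parameter inside the mapping and $a_n$ the one outside it. If $b_n\le a_n$ for all $n$, the best worst-case residual after $N\ge3$ steps is exactly that of the iteration without inertia. If instead $b_n\le B$, it equals $(1+o(1))(e\,\sigma(B)N)^{-1/2}$ times the initial distance to the fixed point set as $(1+B)/N\to0$, where
$$\sigma(B)=\max_{0\le v\le1}v(1-v)(1+2Bv).$$
The lower bounds hold even for parameters chosen with full knowledge of the mapping, so they cover every line search. An explicit weakly convergent algorithm attains the rate. The same function $\sigma$ gives the optimal linear rate under an error bound with constant $K\gg1+B$. The results carry over to $\kappa$-strict pseudocontractions, and we apply them to split feasibility and fixed point problems.

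2020 *Mathematics Subject Classification.* 47J25, 47H09, 65K15.

*Key words and phrases.* Fixed point, inertial, Mann iteration, worst-case rate, split feasibility problem.

## 1. Introduction

Throughout this paper, $H$ is a real Hilbert space of dimension at least two. Given nonempty closed convex sets $C,Q\subset H$ and a bounded linear operator $A$ on $H$, the split feasibility problem (SFP) of Censor and Elfving [6] asks for a point $x^*$ such that
$$x^*\in C\quad\text{and}\quad Ax^*\in Q. \tag{1.1}$$
We write $S$ for its solution set and put $f(x)=\frac12\|(I-P_Q)Ax\|^2$, where $P_Q$ is the metric projection. Byrne's CQ algorithm [5] iterates the mapping $P_C(I-\lambda\nabla f)$. It thus treats (1.1) as a fixed point problem (FPP), that is, the problem of finding an element of $F(T)=\{x:Tx=x\}$.

For a nonexpansive mapping $T$, the basic method is Mann's iteration
$$x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n. \tag{1.2}$$
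Gu and Yang [9] found its exact worst-case residual for $\beta_n=\frac12$:
$$\|x_N-Tx_N\|\le 2\sqrt{\frac{N^N}{(N+1)^{N+1}}}\;d(x_0,F(T)). \tag{1.3}$$
The coefficient is asymptotic to $2/\sqrt{eN}$.

Following Alvarez and Attouch [1], many authors have added inertial terms to (1.2) in order to speed it up. Dong, Cho and Rassias [8] proposed the use of two of them:
$$\begin{cases}u_n=x_n+a_n(x_n-x_{n-1}),\\ w_n=x_n+b_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\beta_n)u_n+\beta_nTw_n.\end{cases} \tag{1.4}$$
The choice $a_n=b_n$ is the usual inertial Mann algorithm, and $b_n=0$ is its heavy ball version. Convergence theorems for (1.4) are given in [7, 8].

Wu, Li and Xu [15] combined (1.4) with an extragradient step to find a point of $S\cap F(T)$ for a $\kappa$-strict pseudocontraction $T$. With $u_n,w_n$ as above, their method is
$$\begin{cases}y_n=P_C(w_n-\lambda_n\nabla f(w_n)),\\ z_n=P_C(w_n-\lambda_n\nabla f(y_n)),\\ x_{n+1}=(1-\beta_n)u_n+\beta_n\big(\gamma_nI+(1-\gamma_n)T\big)z_n,\end{cases} \tag{1.5}$$
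where $\lambda_n$ comes from a line search. They proved weak convergence under conditions that include $b_n\le a_n$, and they reported a speed-up on a numerical example. Their theorems leave open the question that motivates the construction: *how much can the two inertial steps accelerate the iteration, and with which parameters?*

Earlier work points in both directions. Poon and Liang [14] showed that ordinary inertia can slow down an iteration whose trajectory is a spiral. On the other hand, the residual bound $2d(x_0,F(T))/(N+1)$ is attained by Halpern's iteration [10, 11], and no deterministic method improves it in high dimension [13]. Momentum with a correction term gives $o(1/N)$ [4]. The dual Halpern method of Yoon, Kim, Suh and Ryu [17] also attains $2/(N+1)$, and it can be written as (1.4) with $b_n$ as large as $N$. Yang, Jiang, Chi, Cutkosky and Xiao [16] recently used (1.4) with nonnegative parameters to obtain near-optimal sample complexity for stochastic problems. To our knowledge, the best rate of (1.4) was not known for parameters in the customary range $[0,1]$, or for any larger range of size $o(N)$.

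We answer the question for $a_n,b_n\ge0$ and $\beta_n\in[0,1]$. Put
$$s(v,b)=v(1-v)(1+2bv),\qquad \sigma(b)=\max_{0\le v\le1}s(v,b). \tag{1.6}$$
For nonexpansive $T$ and $d(x_0,F(T))\le1$, we prove the following.

(a) If $b_n\le a_n$ for all $n$, the best worst-case residual after $N\ge3$ steps is exactly the one in (1.3). This covers both one-parameter inertial methods.

(b) If $b_n\le B$, with no upper bound on $a_n$, the best worst-case residual is
$$\frac{1+o(1)}{\sqrt{e\,\sigma(B)N}}\qquad\text{as }\ \frac{1+B}{N}\to0 .$$
So the number of iterations is asymptotically divided by $4\sigma(B)$. For parameters in $[0,1]$ this factor is $(20+14\sqrt7)/27\approx2.11$.

(c) If $b_n\le B_n$, where $\{B_n\}$ is concave and $B_n=o(n)$, the same formula holds with $\sum_{n<N}\sigma(B_n)$ in place of $\sigma(B)N$. It is attained by one weakly convergent algorithm, which does not depend on $N$.

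(d) Suppose that $d(x,F(T))\le K\|x-Tx\|$ for all $x$ and that $b_n\le B$. Then the best worst-case decay exponent of the squared distance is $(1+o(1))\sigma(B)/K^2$ as $(1+B)/K\to0$. Constant parameters with $b_n=K$ give an exponent of order at least $1/K$. For primal-dual methods, this order was previously obtained by restarting [2, 12].

The lower bounds hold however the parameters are selected. They apply to (1.5) with $\gamma_n\ge\kappa$, because $z_n=w_n$ when $C=Q=H$. They concern the worst case over all $T$, and do not exclude larger gains for special mappings such as gradient steps.

Section 2 collects the tools we need. Section 3 proves the lower bounds, analyzes the algorithm that attains them, and combines the two in Theorem 3.7. Section 4 works out an example, and Section 5 concludes.

## 2. Preliminaries

We write $d(x,D)$ for the distance from $x$ to a set $D$, and $[t]_+=\max\{t,0\}$. All constants implied by $O(\cdot)$ and $\asymp$ are absolute.

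**Lemma 2.1.** *For $x,y\in H$ and $t\in\mathbb R$,*
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2 .$$

**Definition 2.2.** Let $0\le\kappa<1$. A mapping $T$ is a $\kappa$-strict pseudocontraction if, for all $x,y$ in its domain,
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2 .$$
It is nonexpansive if this holds with $\kappa=0$.

The next fact follows at once from Lemma 2.1; compare [18].

**Lemma 2.3.** *$T$ is a $\kappa$-strict pseudocontraction if and only if $U=\kappa I+(1-\kappa)T$ is nonexpansive. Moreover, $F(U)=F(T)$ and $I-U=(1-\kappa)(I-T)$.*

**Lemma 2.4** (Opial's lemma and demiclosedness, see [3])**.** *Let $U:H\to H$ be nonexpansive with $F(U)\ne\emptyset$. If $\|w_n-Uw_n\|\to0$ and $\lim_n\|w_n-p\|$ exists for every $p\in F(U)$, then $\{w_n\}$ converges weakly to a point of $F(U)$.*

**Lemma 2.5** ([9])**.** *If $T:H\to H$ is nonexpansive, $F(T)\ne\emptyset$ and $x_{n+1}=\frac12(x_n+Tx_n)$, then (1.3) holds for all $N\ge1$.*

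In [9] this is stated for resolvents, that is, firmly nonexpansive mappings, of Euclidean spaces. To obtain it in $H$, compose $\frac12(I+T)$ with the projection onto the span of $x_0,\dots,x_{N+1}$ and $P_{F(T)}x_0$.

**Lemma 2.6.** *The function $\sigma$ is continuous and nondecreasing on $[0,\infty)$. The maximum in (1.6) is attained at*
$$v_b=\Big(1-2b+\sqrt{4b^2+2b+1}\Big)^{-1}\in\big[\tfrac12,\tfrac23\big],$$
*and*
$$\max\Big\{\frac{1+b}4,\ \frac29+\frac{8b}{27}\Big\}\le\sigma(b)\le\frac14+\frac{8b}{27}.$$
*In particular $\sigma(0)=\frac14$. Also $\sigma(1)=(10+7\sqrt7)/54$.*

*Proof.* The derivative $\partial_vs=1+(4b-2)v-6bv^2$ has $v_b$ as its only positive zero. It equals $b/2$ at $v=\frac12$ and $-\frac13$ at $v=\frac23$. The lower bounds are $s(\frac12,b)$ and $s(\frac23,b)$. The upper bound follows from $v(1-v)\le\frac14$ and $v^2(1-v)\le\frac4{27}$. The remaining assertions follow from (1.6) and the formula for $v_b$. $\square$

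## 3. Algorithms and convergence analysis

We first bound the speed of the general two-step inertial algorithm. We then study a particular choice of its parameters and show that it reaches this bound.

### 3.1. Algorithm 1

Let $T:H\to H$ be a $\kappa$-strict pseudocontraction and let $x_{-1}=x_0\in H$. For $n\ge0$, compute
$$\begin{cases}u_n=x_n+a_n(x_n-x_{n-1}),\\ w_n=x_n+b_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\beta_n)u_n+\beta_n\big(\gamma_nI+(1-\gamma_n)T\big)w_n.\end{cases} \tag{3.1}$$
Our only standing condition is

(C1) $a_n\ge0$, $b_n\ge0$, $\beta_n\in[0,1]$ and $\gamma_n\in[\kappa,1]$.

Let $U=\kappa I+(1-\kappa)T$ and $d_n=x_n-x_{n-1}$, and set
$$\theta_n=(1-\beta_n)a_n+\beta_nb_n,\qquad \mu_n=\beta_n\frac{1-\gamma_n}{1-\kappa},\qquad \alpha_n=\theta_n-\mu_nb_n .$$
By (C1), $0\le\mu_n\le\beta_n$ and $\alpha_n\ge0$. The iteration becomes
$$d_{n+1}=\theta_nd_n+\mu_n(Uw_n-w_n)=\alpha_nd_n+\mu_n(Uw_n-x_n). \tag{3.2}$$

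As in the sharpness example for (1.3), we test the algorithm on a rotation. Identify a plane of $H$ with $\mathbb C$. For $0<\phi<\pi$, the *rotation problem with angle $\phi$* has $x_0=1$, $Ux=e^{i\phi}x$ on this plane, and $U=I$ on its orthogonal complement. By Lemma 2.3, it comes from a $\kappa$-strict pseudocontraction. We write $\psi=\phi/2$, so that $e^{i\phi}-1=2i\,e^{i\psi}\sin\psi$. The iterates stay in the plane, where
$$d(x,F(U))=|x|,\qquad \|x-Ux\|=2|x|\sin\psi ,$$
and (3.2) reads
$$d_{n+1}=\alpha_nd_n+\mu_nb_ne^{i\phi}d_n+\mu_n(e^{i\phi}-1)x_n. \tag{3.3}$$

**Theorem 3.1.** *Assume (C1) and $b_n\le a_n$ for all $n$. On the rotation problem with angle $\phi\le\pi/3$, Algorithm 1 satisfies*
$$|x_n+td_n|\ge\cos^n\psi\qquad\text{for all }n\ge0,\ t\ge0. \tag{3.4}$$

*Proof.* Consider the convex cone
$$\Gamma=\{\rho e^{i\tau}:\rho\ge0,\ 0\le\tau\le\pi/2+\psi\}.$$
It contains $1$ and $e^{i\phi}-1$. Write $\overline\Gamma$ for its complex conjugate. We prove (3.4) together with $d_n/x_n\in\Gamma$ by induction. Both hold for $n=0$. Suppose that they hold for $n$. Then $w_n\ne0$, and $\theta_n\ge b_n$ because $a_n\ge b_n$.

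If $d_n\neq0$, then $w_n/d_n=x_n/d_n+b_n\in\overline\Gamma$. Hence in all cases
$$d_n/w_n\in\Gamma. \tag{3.5}$$
For $t\ge0$, put $y=x_n+(1+t)\theta_nd_n$. Then $y=w_n+\rho d_n$ with $\rho\ge0$, and by (3.2),
$$x_{n+1}+td_{n+1}=y+(1+t)\mu_n(e^{i\phi}-1)w_n .$$
Using (3.5), we get
$$\operatorname{Re}\big(e^{-i\psi}\,\overline y\,(x_{n+1}+td_{n+1})\big)=|y|^2\cos\psi+2(1+t)\mu_n\rho\sin\psi\,\operatorname{Im}(\overline{w_n}d_n)\ge|y|^2\cos\psi .$$
Since $|y|\ge\cos^n\psi$, this proves (3.4) for $n+1$.

By (3.5), the numbers
$$\frac{d_{n+1}}{w_n}=\theta_n\frac{d_n}{w_n}+\mu_n(e^{i\phi}-1),\qquad \frac{x_{n+1}}{w_n}=1+(\theta_n-b_n)\frac{d_n}{w_n}+\mu_n(e^{i\phi}-1)$$
both lie in $\Gamma$. So $d_{n+1}/x_{n+1}\in\Gamma\cup\overline\Gamma$. Since $\phi\le\pi/3$, both $\Gamma$ and $e^{i\phi}\Gamma$ lie in the closed upper half-plane. Then (3.3) gives
$$\operatorname{Im}(\overline{x_{n+1}}\,d_{n+1})=\operatorname{Im}(\overline{x_n}\,d_{n+1})\ge0 .$$
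Hence $d_{n+1}/x_{n+1}\in\Gamma$, and the induction is complete. $\square$

We now drop the condition $b_n\le a_n$. The proof follows the distance from the origin to the line through two consecutive iterates. A single step can reduce this distance by more than the average amount, but only if the line already points inwards. We account for this by an angular term in the potential.

**Theorem 3.2.** *Assume (C1) and $b_n\le B$ for $0\le n<N$. Let $\omega=(B+3)\phi/2\le\frac12$. On the rotation problem with angle $\phi$, Algorithm 1 satisfies*
$$|x_N|^2\ge\exp\Big(-\frac{\phi^2}{\cos^4\omega}\sum_{n=0}^{N-1}\sigma(b_n)\Big). \tag{3.6}$$

*Proof.* We use only (3.3) with $\alpha_n,\mu_n\ge0$. Since $x_N$ is continuous in these numbers, we may assume that all $\mu_n>0$. Put $c=\cos\omega$. Then $c^{-3}<2$, and
$$\sin t\ge ct,\qquad \tan t\le t/c\qquad(0\le t\le\omega). \tag{3.7}$$
We show by induction that $x_n\ne0$, $d_{n+1}\ne0$ and
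$$Z_n:=\arg\frac{d_{n+1}}{ix_n}\in\Big(-\frac\pi2,\ (B+1)\psi\Big] \tag{3.8}$$
for $n<N$. The line through $x_n$ and $x_{n+1}$ then has distance $\ell_{n+1}=|x_n|\cos Z_n$ from the origin. Define
$$\Lambda_n=-2c\log\ell_{n+1}+[Z_n-\psi]_+^2,\qquad\Lambda_{-1}=0 .$$
In the same induction we prove
$$\Lambda_n-\Lambda_{n-1}\le c^{-3}\phi^2\sigma(b_n). \tag{3.9}$$

For $n=0$ we have $Z_0=\psi$ and $\ell_1=\cos\psi$. So (3.9) follows from
$$-2c\log\cos\psi\le\psi^2\le\phi^2\sigma(b)\qquad(b\ge0). \tag{3.10}$$

Let $n\ge1$. Rotate the coordinates so that $d_n=i|d_n|$. Then
$$x_{n-1}=\ell_n(1-i\tan Z_{n-1}),\qquad x_n=\ell_n(1-i\tan Y)$$
for some $Y\in(-\pi/2,Z_{n-1})$. With $W=Z_{n-1}-Y>0$, we obtain
$$\frac{d_n}{ix_n}=De^{iY},\qquad D=\frac{\sin W}{\cos Z_{n-1}} .$$
Thus (3.3) becomes
$$\frac{d_{n+1}}{ix_n}=\alpha_nDe^{iY}+\mu_nb_nDe^{i(Y+\phi)}+2\mu_ne^{i\psi}\sin\psi . \tag{3.11}$$
The three angles on the right lie in $(-\pi/2,\omega)$, and the last coefficient is positive. Hence $d_{n+1}\neq0$, and $Z=Z_n$ satisfies
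$$\min\{Y,\psi\}\le Z\le\max\{Y+\phi,\psi\}<\omega,\qquad \frac{\ell_{n+1}}{\ell_n}=\frac{\cos Z}{\cos Y}. \tag{3.12}$$

*Case 1: $Z\le\psi$.* Then (3.8) holds and $[Z-\psi]_+=0$. If $Z\ge0$, then $\ell_{n+1}\ge\ell_n\cos\psi$. If $Z<0$, then $Y\le Z$ by (3.12), so $\ell_{n+1}\ge\ell_n$. In either case (3.10) gives (3.9).

*Case 2: $\psi<Z\le Y$.* Then $Z<Z_{n-1}$ and $\ell_{n+1}\ge\ell_n$. So (3.8) holds and $\Lambda_n\le\Lambda_{n-1}$.

*Case 3: $Z>\max\{\psi,Y\}$.* Put $\zeta=Z-\psi>0$ and $V=Z-Y$. By (3.12), $0<V\le\phi$. Hence $Y>-\psi$, which gives $|Y|<Z$ and $|Z_{n-1}|<\omega$. Multiply (3.11) by $e^{-iZ}$ and take imaginary parts:
$$2\mu_n\sin\psi\sin\zeta=\mu_nb_nD\sin(\phi-V)-\alpha_nD\sin V .$$
Dropping the last term and using (3.7) and $D\le W/c$, we find
$$\phi\,\zeta\le c^{-3}b_nW(\phi-V). \tag{3.13}$$
Note that $Z-Z_{n-1}=V-W$. If $W\ge V$, then $Z\le Z_{n-1}$. If $W<V$, then (3.13) gives $\zeta\le c^{-3}B\phi/4\le B\psi$. This proves (3.8).

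Next, by (3.7) and (3.12),
$$2c\log\frac{\ell_n}{\ell_{n+1}}=2c\int_{|Y|}^Z\tan t\,dt\le Z^2-Y^2=V(\phi-V)+2V\zeta .$$
The convexity of $t\mapsto[t]_+^2$ gives
$$\zeta^2-[Z_{n-1}-\psi]_+^2\le2\zeta(V-W).$$
Add these two inequalities, and then use (3.13) and $W[2V-W]_+\le V^2$:
$$\begin{aligned}\Lambda_n-\Lambda_{n-1}&\le V(\phi-V)+2\zeta\,[2V-W]_+\\&\le c^{-3}\Big(V(\phi-V)+2b_n\frac{V^2(\phi-V)}{\phi}\Big)=c^{-3}\phi^2\,s(V/\phi,b_n).\end{aligned}$$
This proves (3.9).

Summing (3.9) gives $-2c\log\ell_N\le c^{-3}\phi^2\sum_{n<N}\sigma(b_n)$. Since $|x_N|\ge\ell_N$, (3.6) follows. $\square$

### 3.2. Algorithm 2

The last proof loses least when $\alpha_n=0$ and $V=W=v\phi$ for a fixed $v$. This suggests the following choice of parameters.

Let $U:H\to H$ be nonexpansive with $F(U)\ne\emptyset$. Take $v\in[\frac12,\frac23]$, a sequence $b_n\ge0$, and $x_{-1}=x_0\in H$. For $n\ge0$, compute
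$$\begin{cases}w_n=x_n+b_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\beta_n)x_n+\beta_nUw_n,\qquad \beta_n=\dfrac{v}{1+vb_{n+1}}.\end{cases} \tag{3.14}$$
For $U=\kappa I+(1-\kappa)T$, this is Algorithm 1 with $a_n=0$ and $\gamma_n=\kappa$. For $v=\frac12$ and $b_n=N-n$, the points $w_0,\dots,w_N$ are those of the dual Halpern method [17]. We use nondecreasing parameters instead:

(C2) the increments $\Delta_n=b_{n+1}-b_n$ are nonnegative and nonincreasing;

(C3) $b_0=0$ and $b_1\le\frac1{12}$.

We set $\sigma_n=s(v,b_n)$, $\Sigma_n=\sigma_0+\dots+\sigma_n$, $\nu=(1-v)/v$ and
$$r_n=w_n-Uw_n,\qquad m_n=\frac{x_n-x_{n+1}}v,\qquad h_n=\frac{m_n-m_{n-1}}v ,$$
so that $m_{-1}=0$. For $p\in F(U)$, we define
$$\begin{aligned}E_n(p)&=(1-v)\|x_n-p\|^2+v\|w_n-p\|^2,\\ R_n&=\|r_n\|^2+\nu\|r_n-m_n\|^2+(1-v)\Delta_n\|m_n\|^2,\\ g_n&=\Delta_n\|m_n\|+b_n\|h_n\|/\sqrt3 .\end{aligned}$$

**Lemma 3.3.** *Under (C2), the following hold:*

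(i) $E_{n+1}(p)\le E_n(p)-\sigma_n\|m_n\|^2$ *for $n\ge0$;*

(ii) $R_n\le R_{n-1}-\sigma_n\|h_n\|^2$ *for $n\ge1$;*

(iii) $\|r_n-m_n\|\le g_n$, $\ \sqrt{R_n}\le\|m_n\|+g_n$ *and* $(1-v)\|m_n\|^2\le R_n$ *for $n\ge0$.*

*Proof.* Put $\tau_n=vb_n$ and $\delta_n=v\Delta_n$. By (3.14),
$$w_n=x_n-\tau_nm_{n-1},\qquad Uw_n=x_n-(1+\tau_{n+1})m_n . \tag{3.15}$$
Consequently,
$$r_n-m_n=\delta_nm_n+\tau_n(m_n-m_{n-1}),\qquad w_{n+1}=Uw_n+(1-v)m_n. \tag{3.16}$$

(i) We have $x_{n+1}=x_n-vm_n$ and $w_{n+1}=x_n-(v+\tau_{n+1})m_n$. Expanding the squares and using (3.15) gives
$$E_{n+1}(p)=(1-v)\|x_n-p\|^2+v\|Uw_n-p\|^2-v(1-v)(1+2\tau_{n+1})\|m_n\|^2 .$$
The last coefficient is $\sigma_{n+1}\ge\sigma_n$, and $\|Uw_n-p\|\le\|w_n-p\|$.

(ii) By (3.16),
$$w_{n-1}-w_n=r_{n-1}-(1-v)m_{n-1},\qquad Uw_{n-1}-Uw_n=r_n-(1-v)m_{n-1}.$$
By Lemma 2.1, all $r,m\in H$ satisfy
$$\|r-(1-v)m\|^2+v(1-v)\|m\|^2=v\big(\|r\|^2+\nu\|r-m\|^2\big). \tag{3.17}$$
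The nonexpansiveness of $U$ therefore yields
$$\|r_n\|^2+\nu\|r_n-m_{n-1}\|^2\le R_{n-1}-\nu\delta_{n-1}\|m_{n-1}\|^2 .$$
From (3.16) we also get
$$\|r_n-m_{n-1}\|^2=\|r_n-m_n\|^2+(1+2\tau_n+\delta_n)v^2\|h_n\|^2+\delta_n\big(\|m_n\|^2-\|m_{n-1}\|^2\big).$$
Since $0\le\delta_n\le\delta_{n-1}$ and $\nu v^2(1+2\tau_n)=\sigma_n$, these two relations give (ii).

(iii) The first inequality follows from (3.16), and the third from (3.17). For the second, observe that $\sqrt{R_n}$ is the norm in $H^3$ of
$$\big((1+\delta_n)m_n,\ \sqrt\nu\,\delta_nm_n,\ \sqrt{\nu\delta_n}\,m_n\big)+v^2b_n\big(h_n,\ \sqrt\nu\,h_n,\ 0\big).$$
The two summands have norms $\sqrt{(1+v\Delta_n)(1+\Delta_n)}\,\|m_n\|$ and $v^{3/2}b_n\|h_n\|$, and $v^3<\frac13$. $\square$

In the next proof, the weights that produce the constant $e$ are modelled on the treatment of the case without inertia in [9].

**Theorem 3.4.** *Assume (C2) and (C3). Then the sequences $\{x_n\}$ and $\{w_n\}$ of Algorithm 2 converge weakly to the same point of $F(U)$, and $\Sigma_n\|w_n-Uw_n\|^2\to0$. Moreover, for $N\ge1$ and $\eta=(1+b_N)/N$,*
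$$\|w_N-Uw_N\|^2\le\min\Big\{3,\ \frac{1+O(\eta^{1/3})}{e}\Big\}\frac{d(x_0,F(U))^2}{\Sigma_N}. \tag{3.18}$$

*Proof.* The case $x_0\in F(U)$ is trivial. After translating and scaling, we may assume that $P_{F(U)}x_0=0$ and $\|x_0\|=1$. Write $E_n=E_n(0)$. Lemma 3.3(i) gives
$$E_n\le1,\qquad\sum_{n\ge0}\sigma_n\|m_n\|^2\le1. \tag{3.19}$$
We have $\frac29(1+b_n)\le\sigma_n\le\frac13(1+b_n)$. Conditions (C2) and (C3) imply $b_n\le n/12$ and $b_j\ge jb_n/n$ for $j\le n$. Hence, for $n\ge1$,
$$\tfrac19\,n(1+b_n)\le\Sigma_{n-1}\le\Sigma_n\le n(1+b_n),\qquad b_n^2\le\tfrac34\Sigma_{n-1}. \tag{3.20}$$

First, we prove the bound with the constant $3$ and the convergence. Put $\Sigma_{-1}=R_{-1}=0$. By Lemma 3.3(iii) and (3.20),
$$R_n\le2\big(\tfrac{13}{12}\big)^2\|m_n\|^2+\tfrac23b_n^2\|h_n\|^2\le3\|m_n\|^2+\tfrac12\Sigma_{n-1}\|h_n\|^2 .$$
With Lemma 3.3(ii), this gives
$$\Sigma_nR_n-\Sigma_{n-1}R_{n-1}\le\sigma_n\big(R_n-\Sigma_{n-1}\|h_n\|^2\big)\le\sigma_n\min\big\{3\|m_n\|^2,\ 6\|m_n\|^2-R_n\big\}.$$
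Summing and using (3.19), we obtain
$$\Sigma_nR_n\le3,\qquad\sum_{n\ge0}\sigma_nR_n\le6. \tag{3.21}$$
In particular $R_n\to0$. As $\{R_n\}_{n\ge0}$ is nonincreasing, $(\Sigma_n-\Sigma_k)R_n\le\sum_{j>k}\sigma_jR_j$ for $n>k$. Letting $n\to\infty$ and then $k\to\infty$ shows that $\Sigma_nR_n\to0$.

Now $\|r_n\|^2\le R_n$. By (3.15), Lemma 3.3(iii) and (3.20),
$$\|w_n-x_n\|^2\le3b_n^2R_{n-1}\le3\Sigma_{n-1}R_{n-1}\to0 .$$
For each $p\in F(U)$ the sequence $\{E_n(p)\}$ converges, and hence so does $\{\|w_n-p\|\}$. Lemma 2.4 gives the weak convergence.

Next, we prove the bound with the constant $1/e$. Put $\varepsilon=\eta^{1/3}$. In view of (3.21), we may assume that $\varepsilon\le\frac18$. By (3.20),
$$(1+b_N)^2\le9\eta\Sigma_N,\qquad\sigma_n\le3\eta\Sigma_N\quad(n\le N).$$
Let $k$ be the first index with $\Sigma_k\ge\varepsilon\Sigma_N$, and put $\Theta=\Sigma_N-\Sigma_k$. Then
$$\Theta\ge(1-4\varepsilon)\Sigma_N,\qquad(1+b_N)^2R_k\le27\varepsilon^2. \tag{3.22}$$
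For $k<n\le N$ we have $\Delta_n\le b_n/n\le(1+b_n)^2/\Sigma_n\le9\varepsilon^2$. Also $\sum_{n>k}\sigma_n\|h_n\|^2\le R_k$ by Lemma 3.3(ii). Therefore, by (3.19) and the Cauchy–Schwarz inequality,
$$\sum_{n=k+1}^N\sigma_ng_n^2\le162\varepsilon^4+18\varepsilon^2\le25\varepsilon^2,\qquad\sum_{n=k+1}^N\sigma_ng_n\|m_n\|\le5\varepsilon. \tag{3.23}$$

The functions $\xi(t)=te^t$ and $\chi(t)=(1-t)e^t$ are nonnegative on $[0,1]$ and satisfy
$$\xi'=2\xi+\chi\le2e,\qquad\chi'=-\xi .$$
On this interval $\xi$ is convex and $\chi$ is concave. For $k\le n\le N$, let $\xi_n,\chi_n$ be their values at $(\Sigma_n-\Sigma_k)/\Theta$. Then
$$\xi_n-\xi_{n-1}\le\frac{\sigma_n}\Theta(2\xi_n+\chi_n),\qquad\chi_n-\chi_{n-1}\le-\frac{\sigma_n}\Theta\xi_{n-1}.$$
Define $L_n=\Theta\xi_nR_n+\chi_nE_{n+1}$, so that $L_k\le1$ and $L_N=e\Theta R_N$. By Lemma 3.3(i) and (ii),
$$L_n-L_{n-1}\le\sigma_n\Big[(2\xi_n+\chi_n)R_n-\chi_n\|m_n\|^2-\xi_{n-1}\Big(\Theta\|h_n\|^2+\frac{E_n}\Theta\Big)\Big]. \tag{3.24}$$

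Let $y_n=(1-v)x_n+vw_n$ and $J_n=\langle y_{n+1},m_n\rangle/v$. Then $\|y_n\|^2\le E_n\le1$, and (3.15) gives $y_{n+1}=y_n-vr_n$. Hence
$$\Theta\|h_n\|^2+\frac{E_n}\Theta\ge2\langle y_n,h_n\rangle=2\langle r_n,m_n\rangle+2(J_n-J_{n-1}).$$
Substituting this into (3.24), we get
$$\begin{aligned}L_n-L_{n-1}\le{}&\sigma_n(2\xi_n+\chi_n)\big(R_n-\|m_n\|^2\big)+2\sigma_n\xi_{n-1}\langle m_n-r_n,m_n\rangle\\&+2\sigma_n(\xi_n-\xi_{n-1})\|m_n\|^2-2\sigma_n\xi_{n-1}(J_n-J_{n-1}).\end{aligned}$$

We sum over $k<n\le N$. By Lemma 3.3(iii),
$$R_n-\|m_n\|^2\le2g_n\|m_n\|+g_n^2,\qquad\langle m_n-r_n,m_n\rangle\le g_n\|m_n\| .$$
So the first two terms contribute at most $O(\varepsilon)$, by (3.23). The third contributes $O(\eta)$, by (3.19) and $\xi_n-\xi_{n-1}=O(\eta)$.

In the fourth term, the factors $\sigma_n\xi_{n-1}$ are nonnegative, nondecreasing and at most $e\sigma_N$. Moreover $|J_n|\le2\|m_n\|\le2\sqrt{3R_k}$ for $n\ge k$. Summation by parts bounds its contribution by $O(\sigma_N\sqrt{R_k})$, which is $O(\varepsilon)$ by (3.22).

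Thus $e\Theta R_N\le1+O(\varepsilon)$. Together with (3.22), this proves (3.18). $\square$

The function $\sigma$ also determines the rate of linear convergence.

**Theorem 3.5.** *Let $B\ge0$ and $K>0$, and consider the error bound*
$$d(x,F(U))\le K\|x-Ux\|,\qquad x\in H. \tag{3.25}$$

(i) *If (3.25) holds, then Algorithm 2 with $b_n\equiv B$ and $v=v_B$ satisfies, for $n\geq 0$,*
$$d(x_{n+1},F(U))^2\le3\big(1+8B(K+1+B)\big)\Big(1+\frac{\sigma(B)}{(K+1+2B)^2}\Big)^{-n}d(x_0,F(U))^2 .$$

(ii) *If $K\ge2(B+3)$, there is a rotation problem satisfying (3.25) on which Algorithm 1, with any parameters satisfying (C1) and $b_n\le B$, has*
$$d(x_n,F(U))^2\ge\exp\Big(-\frac{n\,\sigma(B)}{K^2\cos^6((B+3)/K)}\Big)d(x_0,F(U))^2,\qquad n\ge0 .$$

*Proof.* (i) Let $\mathcal E_n=\inf_{p\in F(U)}E_n(p)$ and $K_1=K+1+B$. By (3.15) and (3.16), $x_n-w_n=vBm_n-(r_n-m_n)$. Taking $p=P_{F(U)}w_n$ and using Lemma 3.3(iii), we find
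$$\sqrt{\mathcal E_n}\le\|w_n-p\|+\sqrt{1-v}\,\|x_n-w_n\|\le(K+vB+\sqrt v)\sqrt{R_n}\le K_1\sqrt{R_n}.$$
Put $L_n=\mathcal E_{n+1}+BK_1R_n$. Since $\mathcal E_{n+1}\le\mathcal E_n$, Lemma 3.3(iii) and the Cauchy–Schwarz inequality give
$$L_n\le K_1(K_1+B)\big(\|m_n\|+B\|h_n\|\big)^2\le(K_1+B)^2\big(\|m_n\|^2+BK_1\|h_n\|^2\big).$$
By Lemma 3.3(i) and (ii), it follows that for $n\ge1$,
$$L_{n-1}-L_n\ge\sigma(B)\big(\|m_n\|^2+BK_1\|h_n\|^2\big)\ge\frac{\sigma(B)}{(K_1+B)^2}L_n .$$
Finally, $d(x_{n+1},F(U))^2\le3L_n$. Since $m_0=r_0/(1+vB)$, we have $R_0\le2\|r_0\|^2\le8d(x_0,F(U))^2$, and so $L_0\le(1+8BK_1)d(x_0,F(U))^2$.

(ii) Take $\sin\psi=1/(2K)$. Then (3.25) holds and $\omega\le(B+3)/K\le\frac12$. By (3.7), $\phi\cos\omega\le1/K$. Now apply Theorem 3.2. $\square$

Both exponents in Theorem 3.5 are asymptotic to $\sigma(B)/K^2$ as $(1+B)/K\to0$. For $B=K$, the fraction in (i) is at least $1/(36(K+1))$.

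**Corollary 3.6.** *Let $T:C\to H$ be a $\kappa$-strict pseudocontraction with $S\cap F(T)\ne\emptyset$. Let $\lambda>0$ satisfy $\lambda\|A\|^2<2$, and put*
$$U=\big(\kappa I+(1-\kappa)T\big)P_C(I-\lambda\nabla f).$$
*Under (C2) and (C3), Algorithm 2 converges weakly to a point of $S\cap F(T)$, and the residual of the composite mapping $U$ satisfies (3.18).*

*Proof.* The operator $I-P_Q$ is firmly nonexpansive and $\nabla f=A^*(I-P_Q)A$. Hence $I-\lambda\nabla f$ is nonexpansive, and so is $U$. Clearly $S\cap F(T)\subset F(U)$. For $p\in S\cap F(T)$, $x\in H$ and $y=x-\lambda\nabla f(x)$, firm nonexpansiveness gives
$$\|Ux-p\|^2\le\|x-p\|^2-\lambda(2-\lambda\|A\|^2)\|(I-P_Q)Ax\|^2-\|y-P_Cy\|^2 .$$
If $Ux=x$, it follows that $Ax\in Q$, that $x=y\in C$, and then that $Tx=x$. Thus $F(U)=S\cap F(T)$, and Theorem 3.4 applies. $\square$

### 3.3. The optimal rates

Fix $\kappa\in[0,1)$. An *instance* is a pair $(T,x_0)$, where $T:H\to H$ is a $\kappa$-strict pseudocontraction with $F(T)\neq\emptyset$ and $d(x_0,F(T))\le1$. Let $\mathcal P$ be a class of parameter lists $(a_n,b_n,\beta_n,\gamma_n)_{n<N}$ for Algorithm 1. Define
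$$\overline{\mathcal R}_N=\inf_{\mathcal P}\sup_{(T,x_0)}(1-\kappa)\|x_N-Tx_N\|,\qquad\underline{\mathcal R}_N=\sup_{(T,x_0)}\inf_{\mathcal P}(1-\kappa)\|x_N-Tx_N\| .$$
In the first quantity the parameters are fixed in advance. In the second they may depend on the whole instance. Thus $\underline{\mathcal R}_N\le\overline{\mathcal R}_N$, and $\underline{\mathcal R}_N$ bounds from below the worst case of every adaptive, randomized or line search rule with values in $\mathcal P$.

**Theorem 3.7.** *In each statement, let $\mathcal P$ consist of all lists satisfying (C1) and the indicated restriction.*

(i) *For $b_n\le a_n$ and $N\ge3$,*
$$\underline{\mathcal R}_N=\overline{\mathcal R}_N=2\sqrt{\frac{N^N}{(N+1)^{N+1}}}.$$

(ii) *For $b_n\le B$ and $\eta=(1+B)/N\le1$,*
$$\frac{1-O(\eta)}{\sqrt{e\,\sigma(B)N}}\le\underline{\mathcal R}_N\le\overline{\mathcal R}_N\le\frac{1+O(\eta^{1/3})}{\sqrt{e\,\sigma(B)N}} .$$

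(iii) *For $b_n\le B$, uniformly in $B\ge0$ and $N\ge1$,*
$$\overline{\mathcal R}_N\asymp\frac1N+\frac1{\sqrt{(1+B)N}} .$$

(iv) *For $b_n\le B_n$, where $\{B_n\}_{n\geq 0}$ is nonnegative and concave with $B_n=o(n)$,*
$$\underline{\mathcal R}_N\sim\overline{\mathcal R}_N\sim\Big(e\sum_{n<N}\sigma(B_n)\Big)^{-1/2}\qquad(N\to\infty).$$

*Proof.* By Lemma 2.3, the quantity being optimized is $\|x_N-Ux_N\|$, where $U$ ranges over nonexpansive mappings.

(i) The upper bound is Lemma 2.5 applied to $U$. For the lower bound, take $\sin^2\psi=1/(N+1)$. Then $\phi\le\pi/3$, and Theorem 3.1 gives a residual of at least $2\sin\psi\cos^N\psi$, which is the stated value.

We next prove the lower bounds in (ii) and (iv), writing $B_n=B$ in (ii). A nonnegative concave sequence is nondecreasing and satisfies $B_n\ge nB_N/N$ for $n\le N$. So for $N\ge2$,
$$G:=\sum_{n<N}\sigma(B_n)\ge\frac{N(1+B_N)}{16}.$$
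Take $\phi=G^{-1/2}$ and $\omega=(B_N+3)\phi/2$. Then $\omega^2=O((1+B_N)/N)$. If $\omega\le\frac12$, Theorem 3.2 and (3.7) give, for every list in $\mathcal P$,
$$\|x_N-Ux_N\|\ge\phi\cos\omega\,\exp\Big(-\frac1{2\cos^4\omega}\Big)\ge\frac{1-O(\omega^2)}{\sqrt{eG}}.$$
This proves both lower bounds, since the one in (ii) is trivial when $\eta$ exceeds an absolute constant.

For the upper bounds, note that in Algorithm 2
$$w_N=x_{N-1}+(1+b_N)\beta_{N-1}(Uw_{N-1}-x_{N-1}),\qquad0\le(1+b_N)\beta_{N-1}\le1 .$$
So $w_N$ is the $N$th iterate of Algorithm 1 when the last relaxation parameter is changed to $(1+b_N)\beta_{N-1}$. We take $b_n=\min\{n/12,B_n\}$, which satisfies (C2) and (C3).

In (ii), let $v=v_B$. Then $\Sigma_N\ge(N-12B)\sigma(B)$, and (3.18) gives the claim for $\eta\le\frac1{24}$. For $\frac1{24}<\eta\le1$ we have $b_N\ge B/12$. Then $\Sigma_N$ is at least a constant multiple of $N\sigma(B)$ by (3.20), and (3.18) again suffices.

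In (iv), let $v=v_B$ if $B_n\to B<\infty$, and let $v=\frac23$ if $B_n\to\infty$. For large $n$ we have $b_n=B_n$, so $\sigma_n/\sigma(B_n)\to1$ by Lemma 2.6. Hence $\Sigma_N\ge(1-o(1))G$, and (3.18) gives the claim.

(iii) The upper bound follows from (ii), applied with $\min\{B,N-1\}$ in place of $B$. The lower bound follows from (ii) when $(1+B)/N$ is below a small absolute constant. Otherwise it suffices to show that $\overline{\mathcal R}_N\ge1/(N+1)$.

Fix the parameters, let $x_0=1$, and let $U$ act on the plane as multiplication by $z$ with $|z|=1$. Then $x_N=P(z)$ for a polynomial $P$ of degree at most $N$ with $P(1)=1$. The polynomial $(1-z)P(z)$ has derivative $-1$ at $z=1$. By Bernstein's inequality, its maximum modulus on the unit circle is at least $1/(N+1)$. $\square$

For example, under the restriction $b_n\le n^q$ with $0<q<1$, the optimal residual is asymptotic to
$$\sqrt{\frac{27(1+q)}{8e}}\;N^{-(1+q)/2}.$$
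Every exponent between Mann's $\frac12$ and Halpern's $1$ occurs in this way.

## 4. A numerical example

The numbers in this section come from the formulas above, not from simulation. The table lists the constant parameters of Algorithm 2 with $b_n=B$ and $v=v_B$. Its last column is the asymptotic factor by which the worst-case number of iterations is reduced.

| $B$ | $v_B$ | $\beta_n$ | $4\sigma(B)$ |
|---|---|---|---|
| $0$ | $0.500$ | $0.500$ | $1$ |
| $1$ | $0.608$ | $1/\sqrt7\approx0.378$ | $2.11$ |
| $10$ | $0.659$ | $0.0868$ | $12.7$ |
| $100$ | $0.666$ | $0.00985$ | $119.4$ |

Let $H=\mathbb R^2$ and $A=I$, and let $C$ and $Q$ be lines through the origin that meet at an angle $\psi$. With a suitable orientation, $U=(2P_C-I)(2P_Q-I)$ is the rotation by $2\psi$, and $F(U)=S=\{0\}$.

Run Algorithm 2 from $x_0=1$ with $v=\frac12$ and $b_n\equiv b=1/\sin\psi-1$. The numbers $z_n=e^{-in\psi}x_n$ satisfy
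$$(b+2)z_{n+1}=2(b+1)z_n\cos\psi-bz_{n-1},\qquad z_0=1,\quad z_{-1}=e^{i\psi}.$$
The characteristic equation has the double root $\rho=\cos\psi/(1+\sin\psi)$, and
$$z_n=\big(1+n(1-i\rho)\sin\psi\big)\rho^n .$$

Take $\sin\psi=10^{-2}$ and the stopping rule $\|x_n\|<10^{-5}$ used in [15].

- By Theorem 3.1, every choice satisfying (C1) and $b_n\le a_n$ needs more than $230{,}000$ iterations.
- By Theorem 3.2, every choice satisfying (C1) and $b_n\le1$ needs more than $108{,}000$ iterations.
- By the formula for $z_n$, the choice $a_n=0$, $b_n=99$, $\beta_n=1/101$ needs at most $1{,}500$ iterations.

## 5. Conclusion

For nonnegative inertial parameters and relaxation parameters in $[0,1]$, the two inertial steps play different roles. No worst-case gain is possible for $N\geq3$ unless the parameter inside the mapping exceeds the one outside it at some step. When the inner parameter is at most $B=o(N)$, the best asymptotic gain is the factor $4\sigma(B)$. It is attained with the outer parameter equal to zero, and no line search on the parameters improves it. The same factor governs linear convergence under an error bound with $K\gg1+B$. We have not determined the sharp constant when $B$ is proportional to $N$, and our lower bounds do not cover negative inertial parameters or longer memory.

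## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

[2] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program. **201** (2023), 133–184.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] R. I. Boţ and D.-K. Nguyen, *Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$*, SIAM J. Numer. Anal. **61** (2023), 2813–2843.

[5] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl. **18** (2002), 441–453.

[6] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

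[7] D. Cortild and J. Peypouquet, *Krasnoselskii–Mann iterations: inertia, perturbations and approximation*, J. Optim. Theory Appl. **204** (2025).

[8] Q. L. Dong, Y. J. Cho and Th. M. Rassias, *General inertial Mann algorithms and their convergence analysis for nonexpansive mappings*, in: Applications of Nonlinear Analysis, Springer Optim. Appl. **134** (2018), 175–191.

[9] G. Gu and J. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim. **30** (2020), 1905–1921.

[10] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program. **190** (2021), 57–87.

[11] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[12] H. Lu and J. Yang, *Restarted Halpern PDHG for linear programming*, arXiv:2407.16144 (2024).

[13] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, in: Proceedings of the 39th International Conference on Machine Learning, 2022.

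[14] C. Poon and J. Liang, *Geometry of first-order methods and adaptive acceleration*, arXiv:2003.03910 (2020).

[15] Y. Wu, H. Li and H.-K. Xu, *Two-step inertial algorithms for solving split feasibility and fixed point problems with line search steps*, J. Nonlinear Convex Anal. **25** (2024), 2793–2811.

[16] T. Yang, T. Jiang, Y. Chi, A. Cutkosky and L. Xiao, *Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity*, arXiv:2609.28543 (2026).

[17] T. Yoon, J. Kim, J. J. Suh and E. K. Ryu, *Optimal acceleration for minimax and fixed-point problems is not unique*, arXiv:2404.13228 (2024).

[18] H. Zhou, *Convergence theorems of fixed points for $\kappa$-strict pseudo-contractions in Hilbert spaces*, Nonlinear Anal. **69** (2008), 456–462.
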